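# The Optimal Error of Conjugate Updates Without Fixed Atoms for Completely Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Finn and Kulis proposed that a completely random measure with an exponential family Lévy density can be updated as in the parametric case, for discrete and continuous likelihoods alike. Their posterior keeps the base measure, updates the natural parameter, and acquires no fixed atoms. No informative likelihood has exactly such a posterior. We ask how nearly the formula can hold.

Suppose that the update tilts the Lévy density within a $d$-dimensional family on each of $N$ cells, and that the data move the true posterior an average total variation distance $\Delta$ from the prior. We first prove that the error of the update is at least $c\Delta^2/(Nd^2)$, with $c$ an absolute constant. This holds for every likelihood and every Lévy measure, finite or infinite. Second, for every parametric conjugate pair we construct a likelihood under which the Finn–Kulis formula has error $O(1/N)$. In each fixed dimension $d\ge2$ the optimal error is of order $\Delta^2/N$. A further example shows that $d^2$ cannot be replaced by $o(d^{3/2})$.

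## 1 Introduction

Conjugacy reduces Bayesian inference to the updating of parameters. In nonparametric models built from completely random measures [1], the parameter is a Lévy measure. The standard example is Hjort's beta process [2], which is obtained by dividing time into cells, placing a parametric prior in each, and refining the division.

Finn and Kulis [3] sought to extend this scheme to general positive exponential families, and in particular to continuous likelihoods. Their prior has Lévy measure $p(s|\eta(z))\,ds\,dA_0(z)$. Their Theorem 2 asserts that the posterior has Lévy measure

$$p\big(s\,|\,\tau(\eta(z),Y)\big)\,ds\,dA_0(z), \tag{1}$$

where $\tau$ is the parametric update. Such a formula would be very convenient, since no list of observed atoms would have to be stored. For continuous $A_0$, however, it is false as stated, and no other informative likelihood makes it exact (Section 3.1). What remains open is whether it can be approximately correct, and at what rate.

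Previous work treats particular kinds of likelihood. Broderick, Wilson and Jordan [4] and James [5] compute exact posteriors when each atom produces its own observation. These posteriors have fixed atoms at the observed locations. In multi-object tracking, Mahler's filter [6] replaces a posterior by a Poisson process. Vo, Vo, Pham and Suter [7] obtain Poisson posteriors for image data by assuming that objects do not overlap. Nguyen et al. [8] prove upper and lower bounds for a different approximation, in which the prior is given finitely many atoms. We know of no earlier quantitative lower bound for updates such as (1) that holds over all likelihoods.

In this paper we obtain (i) such a lower bound, and (ii) a construction that attains it in each fixed dimension. The lower bound allows the base measure to be updated as well, and it needs no smoothness, moment or boundedness assumption on the sufficient statistics. The construction uses exactly the formula (1), and it covers the Pareto and log-normal pairs considered in [3].

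## 2 Statistical Preliminaries

We collect the facts needed about Poisson processes, describe the updates under study, and define their error.

### 2.1 Completely random measures

A completely random measure with no fixed atoms and no deterministic part is equivalent to the Poisson process $\Pi$ of its weights and locations [1]. We work with $\Pi$. It lives on $\mathcal X=(0,\infty)\times[0,\infty)$, and its mean measure is the Lévy measure $\nu$. In [3] the weight is an invertible sufficient statistic of a mark $s$. This relabelling does not affect total variation, so we use $s$ itself.

Write $P_\lambda$ for the Poisson law with mean measure $\lambda\nu$, and put $P=P_1$. If $\lambda\nu$ is finite and $\psi$ is a complex function with $|\psi|\le1$, then

$$\mathbb E_{P_\lambda}\prod_{x\in\Pi}\psi(x)=\exp\int(\psi-1)\lambda\,d\nu. \tag{2}$$

With $\mathrm{TV}$ denoting the largest difference in the probability of an event, we have

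$$\mathrm{TV}(P_\lambda,P)\le\int|\lambda-1|\,d\nu,\qquad \mathrm{TV}(P_\lambda,P)^2\le\int(\lambda-1)^2d\nu. \tag{3}$$

The first bound follows by coupling. The second follows from the Hellinger affinity $\exp\{-\frac12\int(\sqrt\lambda-1)^2d\nu\}$. Both extend from finite to $\sigma$-finite measures by exhaustion.

### 2.2 Exponential families

**Definition 1.** An *update with $N$ cells and dimension $d$* consists of a measurable partition $\mathcal X_1,\dots,\mathcal X_N$ of $\mathcal X$, a measurable $b:\mathcal X\to\mathbb R^d$, and measurable functions $a_j(y)\in\mathbb R^d$ of the data. It reports the posterior $Q_y=P_{\lambda_y}$, whose Lévy measure $\lambda_y\nu$ is given by

$$\lambda_y(x)=\exp\langle a_j(y),b(x)\rangle,\qquad x\in\mathcal X_j .$$

Suppose that $p(s|\eta)$ is an $l$-dimensional exponential family with sufficient statistic $T$. Suppose also that the prior and updated parameters are constant on each of $N$ intervals of locations, as in the discretization used in [3]. Then (1) is an update of this kind, with $b=(1,T)$ and $d=l+1$.

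### 2.3 Conditional probabilities

By a *likelihood* we mean any probability kernel that generates data $Y$ from $\Pi\sim P$. Let $P^Y$ be the true conditional law of $\Pi$ given $Y$.

**Definition 2.** The *error* of the update and the *information* in the data are

$$\varepsilon=\mathbb E\,\mathrm{TV}(P^Y,Q_Y),\qquad \Delta=\mathbb E\,\mathrm{TV}(P^Y,P).$$

Thus $\Delta$ is the error made by ignoring the data. The triangle inequality gives

$$\big|\Delta-\mathbb E\,\mathrm{TV}(Q_Y,P)\big|\le\varepsilon. \tag{4}$$

Statistics of $\Pi$ may use independent auxiliary randomness. Let $Z$ be a statistic with values in an interval of length two and with $\mathbb E_PZ=0$. The true posteriors average to the prior, so

$$\mathbb E\big[\mathbb E_{Q_Y}Z\big]\le2\varepsilon. \tag{5}$$

## 3 A lower bound for every likelihood

We first treat exact conjugacy. We then construct a bounded statistic whose mean is zero under the prior, nonnegative under every $Q_y$, and appreciable whenever $Q_y$ is far from the prior. Inequality (5) turns this statistic into the main theorem.

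### 3.1 Conjugacy and fixed atoms

In [3] each atom receives an observed weight at its own location, so a continuous likelihood reveals every location. If $A_0$ is continuous, a process with Lévy measure (1) almost surely misses all of them. On an interval of $A_0$-mass $m$ this gives $\varepsilon\ge1-e^{-m}$.

The following proposition shows that changing the likelihood cannot give exactness. It is a quantitative form of the classical identifiability of Cox processes [9].

**Proposition 1.** *Let the $Q_y$ be arbitrary Poisson laws and let $h\ge0$ be measurable. Let $L_y$ and $L$ be the expectations of $\exp\{-\sum_{x\in\Pi}h(x)\}$ under $Q_y$ and $P$. Then $\mathbb E(L_Y-L)^2\le2\varepsilon$.*

*Proof.* Keep each point $x$ with probability $1-e^{-h(x)}$, and let $K$ count the points kept. Under $Q_y$ it is Poisson with mean $-\log L_y$. With the convention $(-1)^\infty=0$, the statistic

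$$(-1)^K-2L\,\mathbf 1\{K=0\}+L^2$$

has mean $(L_y-L)^2$ under $Q_y$ and mean zero under $P$. It lies in $[L^2-1,L^2+1]$, so (5) applies. $\square$

If $\varepsilon=0$, a countable determining class of functions $h$ gives $Q_Y=P$ almost surely, and hence $\Delta=0$. For $\varepsilon>0$ the proposition does not bound $\Delta$, because the function on which $Q_y$ differs from $P$ can depend on $y$. Section 4 exploits this.

### 3.2 Statistics with nonnegative means

**Lemma 1.** *Let $\nu$ be finite, and let $\varphi$ be real with $|\varphi|\le1$ and $\int\varphi^2d\nu\le1$. There is a statistic $Z\in[-1,1]$ with $\mathbb E_PZ=0$ such that, for every integrable $\lambda\ge0$,*

$$\mathbb E_{P_\lambda}Z\ge\tfrac1{160}\min(1,I^2),\qquad I=\int\varphi\,(\lambda-1)\,d\nu .$$

*Proof.* Draw $\theta$ uniformly from $[0,1]$ and put $\psi=1+\mathrm i\theta\varphi-\theta^2\varphi^2$. Then $|\psi|^2=1-\theta^2\varphi^2+\theta^4\varphi^4\le1$.

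Split $\Pi$ by fair coins into two independent Poisson processes, and let $F,F'$ be the products of $\psi$ over them. Given $\theta$, formula (2) shows that each has mean $\Phi_\lambda=\exp\{\frac12\int(\psi-1)\lambda\,d\nu\}$. Define

$$Z=\tfrac14\operatorname{Re}\big[(F-\Phi_1)\overline{(F'-\Phi_1)}\big].$$

Its conditional mean is $\frac14|\Phi_\lambda-\Phi_1|^2$, which vanishes when $\lambda=1$.

We have $|\Phi_1|^2\ge e^{-1}$. The ratio $\Phi_\lambda/\Phi_1$ has argument $\theta I/2$, so its distance from $1$ is at least $|\sin(\theta I/2)|$. Finally,

$$\int_0^1\sin^2(\theta I/2)\,d\theta=\frac12\Big(1-\frac{\sin I}{I}\Big)\ge\frac{\min(1,I^2)}{14},$$

and $56e<160$. $\square$

The next lemma combines $J$ independent statistics while losing only a factor of order $\sqrt J$.

**Lemma 2.** *There is a randomized function $Z\in[-1,1]$ of $J$ arguments with the following property. If the arguments are independent, lie in $[-1,1]$, and have means $\beta_i\ge0$, then*

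$$\mathbb EZ\ge\tfrac3{16}\min\Big(1,J^{-1/2}\sum_i\beta_i\Big).$$

*Moreover, $\mathbb EZ=0$ when all $\beta_i=0$.*

*Proof.* Round the arguments at random to independent signs $\sigma_i$ with means $\beta_i$. Let $Z$ be $\sum_i\sigma_i/(4\sqrt J)$, clipped to $[-1,1]$. Its mean is multilinear and nondecreasing in $\beta$, and is zero at $\beta=0$.

Suppose that $\sum_i\beta_i\le\sqrt J$. By Chebyshev's inequality, the sum of all signs but one has absolute value at most $3\sqrt J$ with probability at least $3/4$. On that event no clipping occurs. Each partial derivative of $\mathbb EZ$ is therefore at least $3/(16\sqrt J)$ in this region. Integrate along the segment from $0$ to $\beta$, and use monotonicity if the segment leaves the region. $\square$

### 3.3 Test functions from sufficient statistics

Throughout this subsection $\nu$ is finite, $b$ is bounded, $\delta,\kappa\in(0,1]$, and $R>0$. None of the constants will depend on $R$, the mass of $\nu$, or the bound on $b$.

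We first choose coordinates for $b$. The variational argument is adapted from Forster's isotropic position [10] and from M-estimation of scatter [11]. For an invertible matrix $M$, put

$$r=|Mb|,\qquad \hat b=\frac{Mb}{r},\qquad w=\min\Big(1,\frac r\delta\Big),\qquad d\omega=\frac{wr}{1+r}\,d\nu,$$

with $\hat b=0$ where $r=0$.

**Lemma 3.** *One can choose $M$ so that $\omega(\mathcal X)\le\kappa$ and the following holds. If $|a|\le R$ and $a'=M^{-\top}a$ has $|a'|\ge1$, then the unit vector $v=a'/|a'|$ satisfies*

$$\int\langle v,\hat b\rangle^2d\omega\ge\frac{\kappa}{2d}.$$

*Proof.* Let $\Psi(r)=\int_0^r\min(1,u/\delta)(1+u)^{-1}du$, and maximize

$$\log|\det M|-\frac d\kappa\int\Psi(|Mb|)\,d\nu-\frac{\|M\|_F^2}{4R^2}.$$

Since $\Psi\ge0$, this tends to $-\infty$ as $M$ becomes unbounded or singular. The maximum is therefore attained. Differentiating along $(\mathrm{Id}+tH)M$ at $t=0$, for every matrix $H$, gives

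$$\mathrm{Id}=\frac d\kappa\int\hat b\,\hat b^\top d\omega+\frac{MM^\top}{2R^2}.$$

Taking traces gives $\omega(\mathcal X)\le\kappa$. For the second assertion, evaluate the quadratic form at $v$ and use $|M^\top v|=|a|/|a'|\le R$. $\square$

Define

$$\rho(u)=\min(|u|,u^2/\delta).$$

We now find a single random test function that detects every tilt of large $\rho$-integral. It uses random hyperplane rounding, as in [12].

**Lemma 4.** *There is a random function $\varphi$, always satisfying $|\varphi|\le1$ and $\int\varphi^2d\nu\le2\kappa/\delta$, with the following property. Let $|a|\le R$, put $f=e^{\langle a,b\rangle}-1$, and suppose that $\int\rho(f)\,d\nu\ge9\kappa$. Then $\int\varphi f\,d\nu$ has the law of $I_0+\xi W$, where $W\ge0$, $\xi$ is a fair sign independent of $(I_0,W)$, and*

$$\mathbb E\min(W,\kappa)^2\ge\frac{\kappa^2}{20d^2}.$$

*Proof.* Choose $M$ by Lemma 3. With probability $1/2$ each, let $\varphi$ be

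- (a) a fair sign times $\mathbf 1\{r>1\}$;
- (b) the function $w\operatorname{sign}\langle\gamma,\hat b\rangle$, where $\gamma$ is a standard Gaussian vector.

In both cases $|\varphi|\le w\le1$. Since $w\le\min(1,r)/\delta\le2r/(\delta(1+r))$, we get $\int\varphi^2d\nu\le2\kappa/\delta$.

Put $a'=M^{-\top}a$. In each of the two cases below we use one branch. On the other branch we set $W=0$ and $I_0=\int\varphi f\,d\nu$.

*Case 1: $|a'|<1$.* Here $|\langle a,b\rangle|\le r$. On $\{r\le1\}$ this gives $|f|\le2r$, and so

$$\rho(f)\le4\rho(r)=4wr\le\frac{8wr}{1+r}.$$

On $\{r>1\}$ we have $\rho(f)\le|f|\le f+2$ and $d\nu\le2\,d\omega$. Hence

$$9\kappa\le\int\rho(f)\,d\nu\le8\kappa+\int_{r>1}f\,d\nu .$$

On branch (a), take $I_0=0$ and $W=\int_{r>1}f\,d\nu\ge\kappa$. Then $\mathbb E\min(W,\kappa)^2=\kappa^2/2$.

*Case 2: $|a'|\ge1$.* Put $v=a'/|a'|$ and $g=\langle v,\hat b\rangle$, so that $\langle a,b\rangle=|a'|rg$. Thus $f$ has the sign of $g$. The inequality $|e^u-1|\ge|u|/(1+|u|)$ gives

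$$|f|\ge\frac{r|g|}{1+r}. \tag{6}$$

On branch (b), write $\gamma=\gamma'+\xi\zeta v$, where $\gamma'\perp v$, $\zeta=|\langle\gamma,v\rangle|$, and $\xi$ is a sign. These three variables are independent. Let $I_\pm$ be the value of $\int\varphi f\,d\nu$ at $\gamma'\pm\zeta v$, and put $I_0=(I_++I_-)/2$ and $W=(I_+-I_-)/2$.

Since $f$ and $g$ have the same sign, the integrand defining $W$ is nonnegative. It equals $w|f|$ wherever $|\langle\gamma',\hat b\rangle|<\zeta|g|$. By (6),

$$W\ge W_0:=\int|g|\,\mathbf 1\{|\langle\gamma',\hat b\rangle|<\zeta|g|\}\,d\omega,$$

and $W_0\le\omega(\mathcal X)\le\kappa$.

Where $r>0$, the variable $\langle\gamma',\hat b\rangle$ is centered Gaussian with variance $1-g^2$. The indicator therefore has expectation $\frac2\pi\arcsin|g|\ge\frac2\pi|g|$. Lemma 3 gives $\mathbb EW_0\ge\kappa/(\pi d)$ on this branch. Accounting for the probability of the branch,

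$$\mathbb E\min(W,\kappa)^2\ge\frac{\kappa^2}{2\pi^2d^2}\ge\frac{\kappa^2}{20d^2}.\qquad\square$$

### 3.4 The main theorem

An update may change many cells slightly or a few cells greatly, and which of these happens may depend on the data. The proof therefore uses one statistic for each dyadic scale.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every Lévy measure $\nu$, every likelihood, and every update with $N$ cells and dimension $d$,*

$$\Pr\{\mathrm{TV}(Q_Y,P)>\delta\}\le\frac{CNd^2\varepsilon}{\delta^2}\qquad(0<\delta\le1), \tag{7}$$

*and*

$$\varepsilon\ge\frac{c\,\Delta^2}{Nd^2}. \tag{8}$$

*Proof.* By adding empty cells, which at most doubles $N$, assume that $N=2^K$. Fix $\delta$, and put $f_y=\lambda_y-1$ and $U(y)=\int\rho(f_y)\,d\nu$.

*Step 1: reduction to a finite window.* Apply the first bound in (3) on $\{|f_y|>\delta\}$ and the second on its complement. The restrictions of a Poisson process to these sets are independent, so

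$$\mathrm{TV}(Q_y,P)\le U(y)+\sqrt{\delta U(y)}\le\tfrac12\delta+\tfrac32U(y).$$

Thus $\mathrm{TV}(Q_y,P)>\delta$ implies $U(y)>\delta/3$.

Choose sets $V_R\uparrow\mathcal X$ of finite $\nu$-measure on each of which $b$ is bounded. Define

$$U_j(y)=\int_{\mathcal X_j\cap V_R}\rho(f_y)\,d\nu,\qquad B_R=\Big\{y:\max_j|a_j(y)|\le R,\ \sum_jU_j(y)\ge\frac\delta3\Big\}.$$

The sets $B_R$ increase, and their union contains $\{y:\mathrm{TV}(Q_y,P)>\delta\}$. It suffices to bound $\Pr\{Y\in B_R\}$ uniformly in $R$. All statistics below use only the points in $V_R$, where every $\lambda_y$ is integrable.

*Step 2: counting cells.* For $0\le k\le K$, put

$$\kappa_k=\frac{2^k\delta}{54N}.$$

Call cell $j$ *$k$-active* for $y$ if $U_j(y)\ge9\kappa_k$. Let $n_k(y)$ be the smaller of $N/2^k$ and the number of $k$-active cells. We claim that

$$\sum_{k=0}^K2^kn_k(y)\ge N\qquad(y\in B_R). \tag{9}$$

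This is immediate if some $n_k$ equals $N/2^k$. Otherwise each $n_k$ is the actual count, and no cell is $K$-active. Then

$$U_j(y)\le\frac\delta{6N}\Big(1+\sum_k2^k\mathbf 1\{j\text{ is }k\text{-active}\}\Big).$$

Summing over $j$ and using $\sum_jU_j\ge\delta/3$ proves (9).

*Step 3: one scale.* Fix $k$, and divide the cells into $2^k$ groups of $N/2^k$ cells, in a way that does not depend on $y$. On each $\mathcal X_j\cap V_R$, independently draw the function of Lemma 4 with $\kappa=\kappa_k$.

Within a group, join these functions into one function $\varphi$. Then $|\varphi|\le1$ and

$$\int\varphi^2d\nu\le\frac N{2^k}\cdot\frac{2\kappa_k}\delta=\frac1{27}.$$

Apply Lemma 1 to the points in the group, conditionally on $\varphi$. The resulting statistic has mean zero under $P$. Under every $Q_y$ its mean is at least $\frac1{160}\mathbb E\min(1,I^2)\ge0$, where $I=\int\varphi f_y\,d\nu$.

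Let $y\in B_R$. By Lemma 4, $I$ has the law of $I_0+\sum_j\xi_jW_j$, where the sum runs over the $k$-active cells of the group. The contributions of the other cells are included in $I_0$. The signs $\xi_j$ are independent of one another and of $(I_0,(W_j))$.

Conditionally on $(I_0,(W_j))$, we have $\mathbb EI^2\ge\sum_jW_j^2$ and $\mathbb EI^4\le3(\mathbb EI^2)^2$. The Paley–Zygmund inequality shows that $I^2\ge\frac12\sum_jW_j^2$ with conditional probability at least $1/12$. Since $(N/2^k)\kappa_k^2\le1$,

$$\mathbb E\min(1,I^2)\ge\frac1{24}\,\mathbb E\min\Big(1,\sum_jW_j^2\Big)\ge\frac1{24}\sum_j\mathbb E\min(W_j,\kappa_k)^2 .$$

The mean of the group's statistic is therefore at least $\kappa_k^2/(76800\,d^2)$ times its number of $k$-active cells.

Different groups use disjoint parts of $\Pi$ and independent randomization, so their statistics are independent under $P$ and under each $Q_y$. Combine them by Lemma 2, with $J=2^k$, into a statistic $Z_k\in[-1,1]$. It has mean zero under $P$ and nonnegative mean under every $Q_y$. Since $n_k\kappa_k^2\le1$, there is an absolute constant $c_1>0$ with

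$$\mathbb E_{Q_y}Z_k\ge c_1\,2^{-k/2}\,\frac{n_k(y)\,\kappa_k^2}{d^2}\qquad(y\in B_R).$$

*Step 4: all scales.* Put $Z=\frac14\sum_k2^{-k/2}Z_k$, so that $|Z|\le1$. For $y\in B_R$, inequality (9) gives

$$\mathbb E_{Q_y}Z\ge\frac{c_1\kappa_0^2}{4d^2}\sum_k2^kn_k(y)\ge\frac{c_1\delta^2}{4\cdot54^2\,Nd^2}.$$

For all other $y$ the mean is nonnegative. Now (5) bounds $\Pr\{Y\in B_R\}$, and letting $R\to\infty$ proves (7).

Finally, by (4) and (7),

$$\Delta\le\varepsilon+\int_0^1\min\Big(1,\frac{CNd^2\varepsilon}{\delta^2}\Big)d\delta\le\varepsilon+2\sqrt{CNd^2\varepsilon}.$$

Since $\varepsilon\le\sqrt{Nd^2\varepsilon}$, this proves (8). $\square$

The data $Y$ may comprise any number of observations, so taking more observations does not evade the bound. The constant does not depend on $\nu$, so neither does passing from proper Lévy densities to the improper densities of the beta, gamma or stable processes.

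## 4 A likelihood for the parametric update formula

We explain why collisions between atoms are the only obstacle to (1), and then construct a likelihood whose error comes from collisions alone.

### 4.1 Known results and the idea of the construction

The idea that a Poisson prior remains Poisson when no two points affect the same observation appears in [7]. There the intensity is multiplied by a likelihood ratio against background noise, which in general changes its total mass. To obtain (1), with $A_0$ unchanged, we take the background noise to be the prior predictive distribution. The data then carry no information about which cells contain atoms. In cells with several atoms we choose the likelihood by a coupling, so that the error is quadratic in the size of the update.

### 4.2 Statement and analysis of the construction

Let $p(y|s)$ and $p(s|\eta)$ be a parametric conjugate pair with update $\tau$. Fix $\eta$ and a sample size $n$. For a sample $\mathbf y=(y_1,\dots,y_n)$, write

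$$p=p(\cdot|\eta),\qquad p_{\mathbf y}=p(\cdot|\tau(\eta,\mathbf y)),\qquad D=\|p_{\mathbf y}-p\|_1 .$$

Expectations of $D$ refer to the prior predictive law of $\mathbf y$.

Let $A_0$ be continuous with mass $m\in(0,\infty)$ on an interval, and let $\nu=p(s)\,ds\,dA_0(z)$ there. Divide the interval into $N$ cells of equal $A_0$-mass.

**Theorem 2.** *There is a likelihood that generates one sample $\mathbf y_j$ per cell, independently given $\Pi$, with the following properties.*

1. *If cell $j$ contains exactly one atom, with mark $s$, then $\mathbf y_j$ consists of $n$ independent draws from $p(y|s)$.*
2. *If cell $j$ is empty, then $\mathbf y_j$ has the prior predictive law.*
3. *The update (1), with Lévy measure $p_{\mathbf y_j}(s)\,ds\,dA_0(z)$ on cell $j$, satisfies*

$$\varepsilon\le\frac{m^2\,\mathbb ED^2}{4N}\le\frac{m^2}N,\qquad \Delta\ge\frac{me^{-m}}2\,\mathbb ED .$$

*Proof and construction.* Draw the $\mathbf y_j$ independently from the prior predictive law, put $Y=(\mathbf y_1,\dots,\mathbf y_N)$, and draw $\Pi'\sim Q_Y$. The locations of $\Pi'$ form a Poisson process with mean measure $A_0$, independent of $Y$.

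Given the locations, the marks in different cells are independent. In a cell with $k$ atoms, ordered by location, they have joint density $p_k=\mathbb E\,p_{\mathbf y}^{\otimes k}$. In particular $p_1=p$.

Put $f_i=p_{\mathbf y}(s_i)/p(s_i)-1$. Grouping monomials by their two largest indices gives

$$\prod_{i=1}^k(1+f_i)=1+\sum_if_i+\sum_{i<i'}f_if_{i'}\prod_{h<i}(1+f_h).$$

The linear terms vanish on averaging over $\mathbf y$. For fixed $\mathbf y$, each term in the last sum has norm $D^2$ in $L^1(p^{\otimes k})$. Hence

$$\mathrm{TV}(p_k,p^{\otimes k})\le\frac12\binom k2\mathbb ED^2 .$$

In each cell with $k\ge2$, pass the marks through the kernel of a maximal coupling of $p_k$ with $p^{\otimes k}$. Do this independently across cells, and leave the other cells alone. The resulting process $\Pi$ has law $P$. Define the likelihood as the conditional law of $Y$ given $\Pi$. It factors over cells, and Bayes' rule gives properties 1 and 2.

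The count $K$ in a cell is Poisson with mean $m/N$, so $\mathbb E\binom K2=m^2/(2N^2)$. Given $Y$, the pair $(\Pi,\Pi')$ couples $P^Y$ and $Q_Y$. Therefore

$$\varepsilon\le\Pr\{\Pi\ne\Pi'\}\le\frac{m^2\,\mathbb ED^2}{4N},$$

and $D\le2$.

Finally, $\Delta$ is half the $L^1$ distance between the law of $(Y,\Pi)$ and the product of its marginals. On configurations with exactly one atom we have $\Pi=\Pi'$, and these configurations contribute $me^{-m}\mathbb ED$ to that distance. $\square$

The bound $m^2/N$ is uniform in the conjugate pair and in the sample size. The information in these data concerns which marks occur in which cells. By Proposition 1, the reported Laplace transform of the total mass stays within $O(N^{-1/2})$ of its prior value in root mean square, as it must for any update this accurate.

## 5 Examples

We apply the two theorems to continuous likelihoods, and then examine the dependence of Theorem 1 on $\Delta$ and on $d$.

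### 5.1 Pareto and log-normal likelihoods

Let $p$ be the gamma density with shape $\alpha$ and rate $\beta$. Consider Pareto observations with shape $s$ and known scale $y_0$, or log-normal observations with precision $s$ and known log-mean $\mu$. The updates are respectively

$$\Big(\alpha+n,\ \beta+\sum_i\log\frac{y_i}{y_0}\Big)\qquad\text{and}\qquad\Big(\alpha+\frac n2,\ \beta+\frac12\sum_i(\log y_i-\mu)^2\Big).$$

In both cases $d=3$ and $\mathbb ED>0$. Theorem 2 gives error at most $m^2/N$, with information at least $\Delta_0=me^{-m}\mathbb ED/2$. By Theorem 1, every likelihood with that much information has error at least $c\Delta_0^2/(9N)$. For both pairs, the best accuracy of (1) at this level of information is $\Theta(1/N)$.

### 5.2 The optimal dependence on the information

Let $m=1$, let $p$ be any density, and let $\chi(s)$ be $+1$ above a median of $p$ and $-1$ elsewhere. For $0<\delta<1$, observe $y\in[-1,1]$ with density $\frac12(1+\delta\chi(s)\operatorname{sign}y)$. The family proportional to $e^{\eta\chi}p$ is conjugate, with $d=2$. At $\eta=0$ and $n=1$ we have $D=\delta$. Taking $\delta=2e\Delta_0$ in Theorem 2 gives the upper bound below, and Theorem 1 gives the lower bound.

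**Corollary 1.** *Fix this prior, $N\ge1$, $d\ge2$ and $0<\Delta_0\le1/6$. Let $\varepsilon^*$ be the infimum of the error over all likelihoods with $\Delta\ge\Delta_0$ and all updates with $N$ cells and dimension $d$. Then*

$$\frac{c\,\Delta_0^2}{Nd^2}\le\varepsilon^*\le\frac{8\,\Delta_0^2}{N}.$$

### 5.3 A family that does better than subdividing cells

An update has $Nd$ real parameters. Spending them on more cells gives error of order $1/(Nd)$, so one might expect this to be optimal. The next construction does polynomially better.

**Theorem 3.** *Let $m=1$ and let $p$ be any density. Let $q\ge4$ be a power of two, $d=101q^2$, and $N\ge q^3$. There are a likelihood and an update with $N$ cells and dimension $d$, leaving $A_0$ unchanged, such that*

$$\Delta\ge\frac13,\qquad \varepsilon\le\frac1{Nq^3}=\frac{101^{3/2}}{Nd^{3/2}}.$$

*Proof and construction.* Divide the mark space into $2q^3$ sets of equal $p$-probability. Index them by

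$$(\alpha,w,\sigma)\in\{0,\dots,q-1\}^2\times\{1,\dots,q\}\times\{\pm1\}.$$

Let $H$ be a Hadamard matrix of order $q$. The datum for one cell is $\mathbf y=(\theta,\beta,v)$, with independent uniform coordinates. Here $\theta$ is an odd multiple of $\pi/q$ modulo $2\pi$, $\beta\in\{0,\dots,q-1\}^2$, and $v\in\{1,\dots,q\}$. Different cells receive independent data. Put

$$u(\alpha)=\operatorname{sign}\cos\Big(\theta+\frac{2\pi\,\alpha\cdot\beta}q\Big),\qquad \chi_{\mathbf y}(\alpha,w,\sigma)=\sigma H_{vw}\,u(\alpha).$$

Since $4$ divides $q$, the cosine has absolute value at least $\sin(\pi/q)\ge2/q$. The coordinate $\sigma$ ensures that $p_{\mathbf y}=(1+\chi_{\mathbf y})p$ is a probability density.

*Step 1: the error of these densities.* Shifting $\theta$ by $\pi$ shows that $\mathbb E\,p_{\mathbf y}=p$.

Let $\alpha\ne\alpha'$. Because $q$ is a power of two, there is $\beta^*$ with $(\alpha-\alpha')\cdot\beta^*\equiv q/2\pmod q$. The shift

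$$(\theta,\beta)\mapsto(\theta-2\pi\alpha\cdot\beta^*/q,\ \beta+\beta^*\bmod q)$$

preserves the law of the datum, fixes $u(\alpha)$, and reverses $u(\alpha')$. Thus $\mathbb E\,u(\alpha)u(\alpha')=0$.

The columns of $H$ are orthogonal. It follows that two values of $\chi_{\mathbf y}$ are uncorrelated unless their indices $(\alpha,w)$ agree. Consequently

$$\mathrm{TV}\big(\mathbb E\,p_{\mathbf y}^{\otimes2},p^{\otimes2}\big)=\frac1{2q^3}.$$

Let $Q_Y^\infty$ be the Poisson law with these mark densities on $N$ cells of equal $A_0$-mass. Cells with at most one atom contribute nothing to the distance between $\mathbb E\,Q_Y^\infty$ and $P$. Bounding separately the cells with two atoms and those with more, we obtain

$$\mathrm{TV}\big(\mathbb E\,Q_Y^\infty,P\big)\le N\Big(\frac1{2N^2}\cdot\frac1{2q^3}+\frac1{6N^3}\Big)\le\frac5{12Nq^3}. \tag{10}$$

Under $Q_Y^\infty$ a set of $\nu$-mass $1/2$ contains no points, so

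$$\mathrm{TV}(Q_Y^\infty,P)\ge1-e^{-1/2}>0.39. \tag{11}$$

*Step 2: approximation in dimension $101q^2$.* Put

$$\zeta=\frac{2\pi\mathrm i}q(\alpha_1+\mathrm i\alpha_2)(\beta_1-\mathrm i\beta_2),\qquad G(\alpha)=\operatorname{Re}\Big[e^{\mathrm i\theta}\sum_{k<50q}\frac{\zeta^k}{k!}\Big].$$

Then $\operatorname{Im}\zeta=2\pi\alpha\cdot\beta/q$ and $|\zeta|\le4\pi q$. Hence $\operatorname{Re}(e^{\mathrm i\theta}e^\zeta)$ has sign $u(\alpha)$ and absolute value at least $(2/q)e^{-4\pi q}$. The omitted part of the exponential series has modulus at most

$$2(4\pi e/50)^{50q}\le2e^{-19q}<(2/q)e^{-4\pi q}.$$

So $G(\alpha)$ is nonzero and has sign $u(\alpha)$. The function

$$S_{\mathbf y}(\alpha,w,\sigma)=|G(\alpha)|-\sigma H_{vw}G(\alpha)$$

is therefore zero where $\chi_{\mathbf y}=1$ and positive elsewhere.

Its first term belongs to the $q^2$-dimensional space of functions of $\alpha$, which includes the constants. Its second term belongs to the span of the real and imaginary parts of

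$$\sigma H_{v'w}(\alpha_1+\mathrm i\alpha_2)^k,\qquad 1\le v'\le q,\quad 0\le k<50q.$$

That span has dimension at most $100q^2$. For each $L>0$, the probability densities proportional to $e^{-LS_{\mathbf y}}p$ thus define an update $Q_Y^L$ of dimension $101q^2$.

As $L\to\infty$ these densities converge in $L^1$ to $p_{\mathbf y}$, uniformly over the finitely many data values. By (3), (10) and (11), a sufficiently large $L$ gives

$$\mathrm{TV}\big(\mathbb E\,Q_Y^L,P\big)\le\frac1{Nq^3},\qquad \mathrm{TV}(Q_Y^L,P)\ge0.39 .$$

*Step 3: the likelihood.* Draw $\Pi'\sim Q_Y^L$. Obtain $\Pi\sim P$ from $\Pi'$ by a maximal coupling of $\mathbb E\,Q_Y^L$ with $P$, and take the conditional law of $Y$ given $\Pi$. Then $\varepsilon\le\Pr\{\Pi\ne\Pi'\}\le1/(Nq^3)$, and (4) gives $\Delta\ge0.39-\varepsilon\ge1/3$. $\square$

## 6 Conclusion and future work

The parametric update of a Lévy density without fixed atoms is never exact for informative data. It can be made accurate to order $1/N$ on $N$ cells for every conjugate pair, including pairs with continuous likelihoods. In fixed dimension no prior and no likelihood improves on the rate $\Delta^2/N$.

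We have not determined the optimal dependence on the dimension. Theorems 1 and 3 place its exponent between $3/2$ and $2$. Natural parameters that vary arbitrarily within a cell need not satisfy Definition 1, and for them we prove only Proposition 1. A rate in terms of the smoothness of $\eta(z)$ would be a natural extension.
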